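# A Note on Proving Existence for Nonsmooth Nonconvex Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the existence theorem of Ito and Kunisch, which concerns proper, weakly lower semicontinuous functionals on a reflexive Banach space that satisfy a compactness condition and a descent condition at infinity. The proof minimizes one fixed functional over balls. It needs no vanishing regularization, no selection of points of least norm, and no passage to a limit of approximate solutions. The coercivity hypothesis of the original theorem is not used.

## 1 Introduction

For a noncoercive cost functional, existence of a minimizer is usually proved in three stages. Auxiliary problems are solved, their solutions are shown to be bounded, and a weak limit of these solutions is shown to solve the original problem. This note shows that, for the theorem of Ito and Kunisch [1], the last stage can be removed.

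The reason is that an infimum which is not attained can be moved to $-\infty$ by taking a logarithm. An infimum equal to $-\infty$ is unaffected by a bounded penalty, so the penalty can stay fixed. The minimizers of the penalized cost over growing balls then tend to infinity, which the hypotheses at infinity forbid.

## 2 The Existence Proof and Examples

Let $X$ be a Banach space with norm $|\cdot|$ and let $G:X\to[-\infty,\infty]$. The problem to be solved is

$$\min_{x\in X}G(x). \tag{P}$$

Existence theorems for (P) of the present type go back to Baiocchi, Buttazzo, Gastaldi and Tomarelli [2]. Conditions that are also necessary were obtained by Auslender [3] and Penot [4]. Three earlier methods of proof are closest to the one below.

- In [1] the functionals $G_\epsilon=G+\frac{\epsilon}{2}|\cdot|^2$ are assumed to be coercive and are minimized, and then $\epsilon$ is sent to zero.
- The method of [2], see also [5, Chapter 15], minimizes $G$ over a ball and then selects a minimizer of least norm.
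- Bertsekas and Tseng [6], working in finite dimensions, select points of least norm in nested closed sets, such as sublevel sets.

All three follow the stages described in the introduction, and all obtain boundedness by shortening a point along its asymptotic direction. That idea is also used here: inequality (1) below is the one in [1]. The contribution of this note is the combination of the logarithm with a fixed bounded penalty, which to my knowledge has not been used for this problem.

Only two textbook facts are needed: bounded sequences in a reflexive space have weakly convergent subsequences, and the norm is weakly lower semicontinuous. Applied to a minimizing sequence, they show that a weakly sequentially lower semicontinuous functional attains its infimum on each ball $B_n=\{x:|x|\le n\}$.

The following statement is [1, Theorem 2.1] without its hypothesis (ii), the coercivity of $G_\epsilon$ for every $\epsilon>0$. The other hypotheses keep their labels.

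**Theorem 2.1 (Existence)** *Let $X$ be reflexive and assume the following.*

(i) *$G$ is weakly sequentially lower semicontinuous and not identically $\infty$.*

(iii) *Whenever $|x_n|\to\infty$, $x_n/|x_n|\rightharpoonup\bar x$ weakly, and $\sup_n G(x_n)<\infty$,*

- (iiia) *$x_n/|x_n|$ converges to $\bar x$ in norm, and*
- (iiib) *for all large $n$ there is $\rho_n\in\,]0,|x_n|[$ with $G(x_n-\rho_n\bar x)\le G(x_n)$.*

*Then $G$ attains its infimum on $X$.*

*Proof* Suppose that $m=\inf G$ is not attained. In particular, $G>-\infty$ everywhere. We may assume that $m=-\infty$. Otherwise replace $G$ by $\log(G-m)$, which has the unattained infimum $-\infty$ and inherits (i) and (iii), because $t\mapsto\log(t-m)$ is an increasing homeomorphism of $]m,\infty]$ onto $]-\infty,\infty]$.

Let $x_n$ minimize over $B_n$ the weakly sequentially lower semicontinuous functional

$$F(x)=G(x)+\arctan|x|.$$

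Since $\arctan$ is bounded, $F(x_n)\to\inf F=-\infty$, and so $G(x_n)\to-\infty$. Also $|x_n|\to\infty$, because $F\ge F(x_k)>-\infty$ on each fixed ball $B_k$.

Pass to a subsequence, keeping the original indices, along which $x_n\neq0$, $G(x_n)\le0$, and $v_n=x_n/|x_n|$ has a weak limit $\bar x$. For large $n$, (iiib) provides $y_n=x_n-\rho_n\bar x$ with $G(y_n)\le G(x_n)$, and (iiia) gives $|v_n-\bar x|<1$. Therefore

$$|y_n|=\big|(|x_n|-\rho_n)v_n+\rho_n(v_n-\bar x)\big|\le|x_n|-\rho_n+\rho_n|v_n-\bar x|<|x_n|. \tag{1}$$

Thus $y_n\in B_n$ and $F(y_n)<F(x_n)$, contrary to the choice of $x_n$. □

The proof in [1] also yields subsequential convergence of the regularized solutions. This follows from existence by a single comparison, so nothing is lost by the shorter route.

**Corollary 2.1** *Under the assumptions of Theorem 2.1, let $G>-\infty$ everywhere. Then $G_\epsilon$ is coercive for every $\epsilon>0$. If $\epsilon_n\downarrow0$ and $u_n$ minimizes $G_{\epsilon_n}$, then a subsequence of $\{u_n\}$ converges weakly to a solution of (P).*

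*Proof* Let $x^*$ solve (P). Then $G\ge G(x^*)\in\mathbb R$, which gives coercivity. From $G_{\epsilon_n}(u_n)\le G_{\epsilon_n}(x^*)$ we obtain

$$0\le G(u_n)-G(x^*)\le\frac{\epsilon_n}{2}\big(|x^*|^2-|u_n|^2\big).$$

Hence $|u_n|\le|x^*|$ and $G(u_n)\to G(x^*)$. Reflexivity and (i) give the claim. □

**Remark 2.1** (a) The methods of [2] and [6] were formulated under other hypotheses, but they adapt to Theorem 2.1 and do not need (ii) either. The gain over them therefore lies in the proof rather than the statement. Each of the four proofs extracts a weak limit of $x_n/|x_n|$, as is necessary in order to invoke (iii). Their other uses of compactness are as follows.

| Method | Other uses of compactness |
|---|---|
| Regularization [1] | minimize $G_\epsilon$; take a weak limit of the minimizers as $\epsilon\downarrow0$ |
| Growing balls [2, 5] | minimize $G$ on $B_n$; minimize the norm among the minimizers; take a weak limit |
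| Sublevel sets [6] | minimize the norm on each sublevel set; take a weak limit |
| This note | minimize $F$ on $B_n$ |

One minimization suffices because it serves two purposes. It bounds $F$ from below on balls, which drives $x_n$ to infinity, and it produces points that cannot be shortened without increasing $G$. The case of a bounded sequence $\{x_n\}$ never arises. The only added step is the change of scale $t\mapsto\log(t-m)$.

(b) The extension in [1, Remark 2.1(a)] has the same proof. There $X$ is the dual of a separable Banach space, and weak convergence in (i) and (iii) is replaced by weak* convergence. Both textbook facts hold in that setting.

(c) The more general descent condition of Auslender and Teboulle [7], quoted in [1, Remark 2.1(b)], is also covered. It replaces $\bar x$ in (iiib) by vectors $z_n\to z$ with $|z-\bar x|<1$. By (iiia), $|v_n-z_n|<1$ for large $n$, so (1) holds with $z_n$ in place of $\bar x$.

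**Example 2.1** (Role of the logarithm) Let $X=\mathbb R$ and $G(x)=e^{-x}$, whose infimum $0$ is not attained. The function $e^{-x}+\arctan|x|$ has its global minimum at $0$: it decreases for $x<0$, and it increases for $x>0$ because there $e^x>1+x^2$. A fixed penalty alone can thus create a minimizer where $G$ has none.

After the logarithm is taken, $F(x)=-x+\arctan|x|$ is strictly decreasing. The construction then gives $x_n=n$ and $\bar x=1$, a sequence along which (iiib) fails.

**Example 2.2** ($\ell^0$ minimization) This application and its verification come from [1, Example 2.1]. On $X=\ell^2$ let

$$G(x)=\tfrac12|Ax-b|^2+\beta|x|_0,$$

where $\beta>0$, $b\in\ell^2$, and $|x|_0$ counts the nonzero coordinates of $x$. The bounded linear operator $A$ on $\ell^2$ is assumed to have closed range and finite-dimensional kernel $N(A)$. The first term is convex and continuous, and the second is lower semicontinuous under coordinatewise convergence. Since $G(0)<\infty$, (i) holds.

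Let $\{x_n\}$ and $\bar x$ be as in (iii), and put $v_n=x_n/|x_n|$. Since $\{Ax_n\}$ is bounded, $Av_n\to0$. The range of $A$ is closed, so the component of $v_n$ in $N(A)^\perp$ tends to zero. The component in the finite-dimensional space $N(A)$ converges in norm. Hence $v_n\to\bar x\in N(A)$, which is (iiia).

Moreover, $|\bar x|_0\le\liminf|x_n|_0<\infty$. The support of $\bar x$ is therefore finite, and it lies in the support of $x_n$ for large $n$. Subtracting $\frac12|x_n|\bar x$ from $x_n$ then neither changes $Ax_n$ nor enlarges the support. This gives (iiib), so $G$ has a minimizer.

## 3 Conclusions

On a reflexive Banach space, existence under (i) and (iii) follows from minimizing a single functional over balls and applying the triangle inequality once. The key observation is that these hypotheses are preserved by increasing homeomorphisms of the range of the cost, so that only the case of an infimum equal to $-\infty$ has to be excluded. The same reduction may be useful for other existence criteria with this invariance.
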